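# Nash Equilibria Learning of Stochastic Games under the Minty Condition Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted stochastic games in which policies are concave in a $d$-dimensional parameter and the pseudo gradient satisfies the Minty condition. Such a game has a Nash equilibrium. When parameters are shared between states, however, gradient domination fails and first-order equilibria need not be Nash equilibria. We ask whether a true equilibrium can still be found efficiently. For potential games, including ordinal ones of bounded distortion, it can. A randomized cutting-plane algorithm finds an $\epsilon$-Nash equilibrium of a finite game in time polynomial in its size and $\log(1/\epsilon)$. For two-agent zero-sum games, the same problem is NP-hard at a constant accuracy. For potential games with an arbitrary state space and unknown transitions, we learn an $\epsilon$-Nash equilibrium from $d^{O(\log(1/\epsilon))}$ trajectories when the number of agents and the discount factor are fixed. A pseudo gradient error of $d^{-\Theta(\log(1/\epsilon))}$ is the threshold for success with polynomially many queries.

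## 1. Introduction

A Markov decision process describes one controller in a random environment. The stochastic games of Shapley (1953) allow several controllers with different rewards. In large games, each agent usually restricts itself to a parameterized family of policies and follows the gradient of its own total reward. At best, this leads to a solution of a variational inequality, called a first-order Nash equilibrium. A further argument is needed to exclude profitable large deviations.

The usual argument is gradient domination. Agarwal et al. (2021) proved it for direct parameterization. Daskalakis et al. (2020) applied it to zero-sum games, Leonardos et al. (2022) to Markov potential games, and Zhang et al. (2024) to general-sum games. Barakat et al. (2026) extended the resulting equivalence of first-order and Nash equilibria to general utilities. This argument relies on policies being chosen separately at each state. For convex policy classes that couple the states, Bowling and Veloso (2004) showed that Nash equilibria may not exist. Bhandari and Russo (2019) exhibited suboptimal local optima for a single agent. For general nonconcave zero-sum games, Daskalakis et al. (2021) proved that deciding the existence of an approximate equilibrium is NP-hard.

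A separate line of work concerns the Minty condition, under which first-order solutions are tractable. Liu et al. (2021) found them by an inexact proximal point method. Anagnostides et al. (2025) found them in time polynomial in the dimension and $\log(1/\epsilon)$. For global minimization, they required the stronger condition of quasar-convexity, and Lee and Valiant (2016) required star-convexity. Anagnostides et al. also showed that the dependence on the quasar-convexity constant cannot be removed for black-box functions, that finding a Minty solution takes exponentially many queries, and that deciding the Minty condition is coNP-complete.

Chen and Li (2022) joined these two lines. They assumed the Minty condition, allowed any concave parameterization, and stated a gradient domination lemma to obtain Nash equilibria. That lemma does not hold at this level of generality. Its proof takes a density ratio out of an integral whose integrand may change sign. Section 6 gives a game satisfying all their assumptions in which their exact-gradient algorithm stays at a point that is not a Nash equilibrium. Yet a Minty solution is always a Nash equilibrium. This raises the question of the present paper: *is the Minty condition, without gradient domination, enough to find one?*

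The answer depends on how the agents' interests are related.

1. In finite potential games, an $\epsilon$-Nash equilibrium can be found in randomized polynomial time (Theorem 9). No quasar-convexity or distribution mismatch constant is involved, and the potential need not be known. In particular, every polynomial satisfying the Minty condition can be globally optimized in randomized polynomial time (Corollary 10).
2. In two-agent zero-sum games the problem is NP-hard at a constant accuracy, under all the assumptions of Chen and Li (Theorem 11). Unlike the lower bounds above, this concerns explicitly given games in which an equilibrium is guaranteed to exist.
3. For potential games with unknown transitions and any state space, we give a learning algorithm whose cost is polynomial in $d$ at every fixed accuracy (Theorem 14). The gradient precision it uses is optimal up to a constant in the exponent (Theorem 15).

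Section 2 sets up the model and Section 3 treats existence. Sections 4 and 5 deal with exact and unknown pseudo gradients. Section 6 works out an example and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(R)$ for the ball of radius $R$ about the origin, and $e_j$ for the coordinate vectors. For an ellipsoid $E\subset\mathbb R^d$ with center $c$, we put $E^-=c+(E-c)/(d+1)$.

## 2. Problem Formulation

A stochastic game $\Gamma$ consists of

- agents $i=1,\dots,N$, a Borel state space $\mathcal S$ and Borel action spaces $\mathcal A_i$;
- a transition kernel and an initial distribution $\rho$;
- rewards $r_i(s,a)$ and a discount factor $\gamma\in(0,1)$.

Agent $i$ chooses $\theta_i\in\Theta_i$ and draws its actions independently from the density $\pi_{\theta_i}(\cdot\mid s)$. Let $\Theta=\prod_i\Theta_i\subset\mathbb R^d$. The total rewards and the pseudo gradient are
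$$
J_i(\theta)=\mathbb E_\theta\sum_{l\ge0}\gamma^l r_i(s(l),a(l)),\qquad F=(F_i)_{i=1}^N,\quad F_i=-\nabla_{\theta_i}J_i .
$$

**Definition 1.** A point $\theta\in\Theta$ is an *$\epsilon$-Nash equilibrium* if $J_i(u,\theta_{-i})\le J_i(\theta)+\epsilon$ for all $i$ and $u\in\Theta_i$. It is a *Nash equilibrium* if this holds with $\epsilon=0$. It is a *first-order Nash equilibrium* if $\langle F(\theta),x-\theta\rangle\ge0$ for all $x\in\Theta$.

**Definition 2.** Let $W\ge1$. We call $\Gamma$ a *$W$-potential game* if there is a continuously differentiable $\Phi$ on $\Theta$ such that, for all $i$, $\theta\in\Theta$ and $u\in\Theta_i$,
$$
J_i(u,\theta_{-i})-J_i(\theta)=w\,[\Phi(u,\theta_{-i})-\Phi(\theta)]
$$
for some $w=w(i,\theta,u)\in[1,W]$.

This is a quantitative form of the ordinal potential of Monderer and Shapley (1996). It covers single-agent problems, common rewards, and exact and weighted potential games.

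A *finite game* has finitely many states and actions and is given by rational tables. Its policies are rational affine functions of the parameters, and each $\Theta_i$ is a full-dimensional polytope given by rational inequalities. For other games, we access $\Theta$ through a separation oracle. Throughout, $\epsilon,\delta\in(0,1)$.

## 3. Existence of Nash Equilibrium

**Assumption 1.** Each $\Theta_i$ is compact and convex, and $\pi_{\theta_i}(a_i\mid s)$ is concave in $\theta_i$. There are known $U,R\ge1$ such that $|r_i|\le U$, $\Theta\subset\mathbb B(R)$, and $\Theta$ contains a ball of radius $1/R$.

**Assumption 2** (Minty condition). There is $\theta^*\in\Theta$ with $\langle F(\theta),\theta-\theta^*\rangle\ge0$ for all $\theta\in\Theta$.

The inner ball can be arranged by passing to affine hulls. We assume $d\ge2$, adding an unused coordinate if necessary. The sign in Assumption 2 is the standard one, which is also the one used in the proofs of Chen and Li.

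They additionally assume bounded Lipschitz scores $\nabla_{\theta_i}\log\pi_{\theta_i}$ and positive discounted state densities $d_\rho^\theta$. Their bounds involve $M_1=\sup_{\theta,\theta'}\|d_\rho^{\theta'}/d_\rho^\theta\|_\infty$. Of these conditions, our algorithms need only bounded scores, and only for sampling. Our lower bounds satisfy all of them.

**Lemma 3.** *Under Assumption 1, each measure $\pi_{\theta_i}(\cdot\mid s)$ is affine in $\theta_i$. Moreover, $\|F\|\le L$ on $\Theta$ and $F$ is $L$-Lipschitz, where $L=2UN^3R^2/(1-\gamma)^3$.*

**Proof.** See Appendix B. ∎

The first claim of the next theorem is the familiar monotonicity along rays from a Minty solution (Crespi et al., 2004).

**Theorem 4.** *Under Assumptions 1–2, $\theta^*$ is a Nash equilibrium. In a $W$-potential game, $\theta^*$ maximizes $\Phi$, and a point $c\in\Theta$ is an $\epsilon$-Nash equilibrium whenever*
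$$
|\langle F_i(x),\theta_i^*-c_i\rangle|\le\frac{\epsilon}{NW}\qquad\text{for all } i \text{ and all } x\in[c,\theta^*].\tag{1}
$$

**Proof.** Fix $u\in\Theta_i$ and let $x(t)=(\theta_i^*+t(u-\theta_i^*),\theta_{-i}^*)$. Then
$$
t\,\tfrac{d}{dt}J_i(x(t))=-\langle F(x(t)),x(t)-\theta^*\rangle\le0,
$$
so the deviation to $u$ is not profitable.

Now let $\Gamma$ be a $W$-potential game. Taking limits of difference quotients in Definition 2 gives, for $x\in\Theta$ and $u\in\Theta_i$,
$$
-\langle F_i(x),u-x_i\rangle=w\,\langle\nabla_{\theta_i}\Phi(x),u-x_i\rangle\quad\text{for some } w\in[1,W].\tag{2}
$$

Suppose that $\theta^*$ does not maximize $\Phi$. For small $\sigma>0$, the function $\Psi=\Phi-\sigma\|\cdot-\theta^*\|^2$ then has a maximizer $x\ne\theta^*$ in $\Theta$. Let $w_i$ be given by (2) with $u=\theta_i^*$, and put $h_i=w_i(\theta_i^*-x_i)$. The direction $h$ is feasible because $\Theta$ is a product of convex sets. But
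$$
\langle\nabla\Psi(x),h\rangle=\langle F(x),x-\theta^*\rangle+2\sigma\sum_iw_i\|x_i-\theta_i^*\|^2>0,
$$
which is a contradiction.

Finally, (1) and (2) give $|\langle\nabla\Phi(x),\theta^*-c\rangle|\le\epsilon/W$ for $x\in[c,\theta^*)$. Hence $\max\Phi-\Phi(c)\le\epsilon/W$. By Definition 2, no deviation from $c$ gains more than $\epsilon$. ∎

Our examples use the following construction. Similar encodings of polynomials are standard for games with imperfect recall (Gimbert et al., 2020).

**Lemma 5.** *Let $\Theta\subset[-1,1]^d$ be a product of full-dimensional rational polytopes, and let $\gamma$ and $\lambda_1,\dots,\lambda_N$ be rational. Let $f$ be given as a sum of monomials of degree at most $k\ge1$ with nonzero rational coefficients $c_\nu$. Put $\kappa=(\gamma/2)^k/\sum_\nu|c_\nu|$. In time polynomial in the input size and $k$, one can construct a finite game with two actions per agent and $J_i=\lambda_i\kappa f$, for any fixed $N$. Its scores are bounded by $1$ and are $1$-Lipschitz. It also has $|r_i|\le|\lambda_i|$, $d_\rho^\theta>0$ and $M_1\le3$.*

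**Proof.** Pad each monomial to exactly $k$ factors using a constant coordinate equal to $1$, assigned to agent 1. The states are $(\nu,0,1)$, the triples $(\nu,l,\sigma)$ with $1\le l\le k$ and $\sigma=\pm1$, and one absorbing state. The game starts at $(\nu,0,1)$ with probability $\rho_\nu$ proportional to $|c_\nu|$.

At $(\nu,l,\sigma)$ with $l<k$, let $z$ be the value of the $(l+1)$-th factor of monomial $\nu$. Its owner plays $a\in\{-1,1\}$ with probability $\frac12+\frac{az}4$, and the state moves to $(\nu,l+1,\sigma a)$. All other actions are uniform and have no effect. At $(\nu,k,\sigma)$, agent $i$ receives $\lambda_i\sigma\operatorname{sgn}c_\nu$ and the game is absorbed. All other rewards are zero.

Given $\nu$, the $k$ signs are independent and each has mean $z/2$. This gives $J_i=\lambda_i\kappa f$. A nonzero score has the single entry $a/(2+az)$, which is bounded by $1$ and is $1$-Lipschitz. For $l\ge1$, the state $(\nu,l,\sigma)$ can be visited only at time $l$, with probability in $[\rho_\nu/4,3\rho_\nu/4]$. The occupancies of the other states are positive and independent of $\theta$. ∎

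## 4. Learning Nash Equilibria with Exact Pseudo Gradients

### 4.1 Potential Games

A single stationary point says nothing about large deviations. We show that stationarity at *random* points near the center of an ellipsoid containing $\theta^*$ forces (1). The reason is that directional derivatives in a stochastic game cannot be very small on part of a segment and large elsewhere on it.

Put $\alpha=1/(8d^4)$ and $H=16U/(1-\gamma)^2$.

**Lemma 6.** *Let Assumption 1 hold. Define $\xi$ in either of the following ways.*

*(i) For a finite game,*
$$
\xi=\frac{\epsilon}{NW}\Big(\frac\alpha6\Big)^{2N|\mathcal S|}\Big(\frac{1-\gamma}2\Big)^{2|\mathcal S|}.
$$

*(ii) For any game, $\xi=(\alpha/24)^{6^Mn_0}$, where $M=\lceil16N/(1-\gamma)\rceil$ and $n_0=\lceil\log_2(NWH/\epsilon)\rceil$.*

*Let $g(\theta)=\langle F_i(\theta),u-u'\rangle$ with $u,u'\in\Theta_i$. If $|g|\le\xi$ on at least a fraction $\alpha$ of a segment in $\Theta$, then $|g|\le\epsilon/(NW)$ on the whole segment.*

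**Proof.** See Appendix B. ∎

Set
$$
\eta=\frac{\xi}{24d^3},\qquad \beta=\frac{\eta}{2LR^2},\qquad \tau=\frac{\beta\eta}{16R},\qquad \mathcal K=\theta^*+\frac\tau L(\Theta-\theta^*).\tag{3}
$$
Then $\theta^*\in\mathcal K\subset\Theta$ and $\operatorname{vol}\mathcal K>(\tau/(dLR))^d$. Let $K$ be the bound on the number of cuts that Lemma 16 gives for this volume, and let $K_0=\lceil\log_2((K+1)/\delta)\rceil$.

For later use, the algorithm works with any estimates satisfying $\|\hat F-F\|\le\tau$. To *cut* means to perform the ellipsoid update of Lemma 16.

> **Algorithm 1.** Start with $E=\mathbb B(R)$ and perform at most $K+1$ rounds.
>
> 1. Let $c$ be the center of $E$. Compute a rational matrix $A$ with $E\subset c+A\mathbb B(1)\subset c+2(E-c)$. Put $v_j=Ae_j/(4d(d+1))$, and write $v_{j,i}$ for the block of $v_j$ belonging to agent $i$.
> 2. If one of the points $c\pm2d\,v_j$ is outside $\Theta$, cut with a vector separating it from $\Theta$ and begin the next round.
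> 3. Divide $[-1,1]^d$ into equal cubes of side at most $\eta/(dLR^2)$. Draw $K_0$ independent points $y=c+\sum_jz_jv_j$, where $z$ is the center of a uniformly chosen cube.
> 4. If $|\langle\hat F_i(y),v_{j,i}\rangle|<2\eta$ for all these $y$ and all $i,j$, output $c$ and stop.
> 5. Otherwise, choose a violating triple $(y,i,j)$. Let $h$ have $i$-th block $\pm v_{j,i}$ and other blocks zero, with the sign chosen so that $\langle\hat F(y),h\rangle\le-2\eta$. Cut with $\hat F(y+\beta h)$.

In step 1, factor the matrix of $E$ as $GDG^\top$ with $G$ rational and $D$ rational and diagonal. Then take $A=GD'$, where $D'$ is rational and diagonal and $D^{1/2}\le D'\le2D^{1/2}$.

The extra step that makes the cut strict in step 5 is due to Anagnostides et al. (2025). Their algorithm stops at a stationary center, whereas ours stops only when a region around it is flat. Searching away from the center for a cut also appears in Heinz (2005) for quasiconvex polynomials and in Lee and Valiant (2016).

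**Lemma 7.** *Under Assumptions 1–2, every cut of Algorithm 1 is valid for $\mathcal K$. Hence every ellipsoid contains $\theta^*$, and the algorithm stops at step 4.*

**Proof.** The points $c\pm2d\,v_j$ lie in $E^-$, so the cuts in step 2 are valid. If step 2 makes no cut, convexity gives
$$
c+\sum_jz_jv_j\in\Theta\cap E^-\qquad\text{whenever }\max_j|z_j|\le2.\tag{4}
$$
In step 5 we therefore have $y\in E^-$, $y\pm v_j\in\Theta$ and $\|h\|\le\|v_j\|\le R$. Since $\Theta$ is a product, $y+h\in\Theta$. Thus $x=y+\beta h\in\Theta$.

By Lemma 3,
$$
\langle F(x),h\rangle\le-2\eta+\tau R+L\beta R^2\le-\eta/2 .
$$
So $\langle F(x),y-x\rangle\ge\beta\eta/2$. Adding the Minty inequality at $x$ gives $\langle F(x),y-\theta^*\rangle\ge\beta\eta/2$.

Every $p\in\mathcal K$ is within $2R\tau/L$ of $\theta^*$. Consequently
$$
\langle\hat F(x),y-p\rangle\ge\beta\eta/2-2R\tau-2R\tau>0 .
$$
Thus $\hat F(x)$ is nonzero and is a valid cut. By Lemma 16, at most $K$ cuts occur. ∎

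**Lemma 8.** *In a $W$-potential game satisfying Assumptions 1–2, Algorithm 1 outputs an $\epsilon$-Nash equilibrium with probability at least $1-\delta$.*

**Proof.** Consider a round that reaches step 3 with a center $c$ that is not an $\epsilon$-Nash equilibrium. By Theorem 4, there are an agent $i$ and a point $x_0\in[c,\theta^*]$ such that
$$
g(\theta)=\langle F_i(\theta),\theta_i^*-c_i\rangle\quad\text{satisfies}\quad|g(x_0)|>\epsilon/(NW).
$$
Since $\theta^*\in E\subset c+A\mathbb B(1)$, we can write
$$
\theta^*-c=\sum_j\zeta_jv_j,\qquad\sum_j|\zeta_j|\le4d(d+1)\sqrt d\le6d^3 .\tag{5}
$$

Let $\mathcal C=\{c+\sum_jz_jv_j:z\in[-1,1]^d\}$ and $P=\operatorname{conv}(\mathcal C\cup\{\theta^*\})$. By (4), $x_0\in P\subset\Theta$. The set $P$ lies in the region swept by translating $\mathcal C$ along $\theta^*-c$. Therefore
$$
\operatorname{vol}P\le\Big(1+\tfrac12\sum_j|\zeta_j|\Big)\operatorname{vol}\mathcal C\le4d^3\operatorname{vol}\mathcal C .
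$$

Let $Z=\{y\in\mathcal C:|g(y)|\le\xi\}$, and suppose that $\operatorname{vol}Z\ge\frac12\operatorname{vol}\mathcal C$. Then $\operatorname{vol}Z\ge d\alpha\operatorname{vol}P$. By Lemma 19, $Z$ fills at least a fraction $\alpha$ of some segment in $P$ starting at $x_0$. Lemma 6 gives $|g(x_0)|\le\epsilon/(NW)$, a contradiction.

So a uniform point $\tilde y\in\mathcal C$ has $|g(\tilde y)|>\xi$ with probability greater than $1/2$. In that event, (5) gives a $j$ with
$$
|\langle F_i(\tilde y),v_{j,i}\rangle|>\xi/(6d^3)=4\eta .
$$
The center $y$ of the cell containing $\tilde y$ is distributed as in step 3, and $\|y-\tilde y\|\le\eta/(LR)$. Replacing $\tilde y$ by $y$ changes the inner product by at most $\eta$. Replacing $F$ by $\hat F$ changes it by at most $\tau R\le\eta$. Hence $y$ violates the test in step 4.

Conditionally on the past, this round outputs $c$ with probability at most $2^{-K_0}$. A union bound over the $K+1$ rounds, together with Lemma 7, completes the proof. ∎

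**Theorem 9.** *In a finite $W$-potential game satisfying the Minty condition, an $\epsilon$-Nash equilibrium can be computed with probability at least $1-\delta$ in time polynomial in the size of the game, $\log(W/\epsilon)$ and $\log(1/\delta)$.*

**Proof.** We may round $W$ up and $\epsilon$ down to powers of two. Numbers $U$ and $R$ of polynomial bit length can be computed from the input. At a rational point, $F$ is obtained exactly by solving linear systems.

Use Algorithm 1 with $\hat F=F$ and with $\xi$ from Lemma 6(i). The numbers in (3) have polynomial bit length, so $K$ and $K_0$ are polynomially bounded. By Lemma 16, each round takes polynomial time. Lemma 8 gives correctness. ∎

**Corollary 10.** *Let $f$ be a rational polynomial of degree $k$, given as a list of monomials. Let $\Theta\subset[-1,1]^d$ be a full-dimensional rational polytope on which $-\nabla f$ satisfies the Minty condition. Then $f$ can be maximized over $\Theta$ to within $\epsilon$ in randomized time polynomial in the input size, $k$ and $\log(1/\epsilon)$.*

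**Proof.** Apply Lemma 5 with $N=1$, $\lambda_1=1$ and $\gamma=1/2$. Then apply Theorem 9 with $W=1$ and accuracy $\min(\kappa,1)\epsilon$. ∎

Without the Minty condition, this problem is NP-hard already for cubic polynomials, by Lemma 17.

### 4.2 Zero-sum Games

**Theorem 11.** *Fix rational $\gamma\in(0,1)$ and $\lambda>0$. Consider finite two-agent games with $r_2=-\lambda r_1$ and $|r_1|\le1$ that satisfy the Minty condition, have scores bounded by $1$ and $1$-Lipschitz, and have $d_\rho^\theta>0$ and $M_1\le3$.*

*There is $\epsilon_0=\epsilon_0(\gamma,\lambda)>0$ such that a polynomial-time algorithm finding an $\epsilon_0$-Nash equilibrium of every such game implies $\mathrm P=\mathrm{NP}$. A randomized one with success probability $2/3$ implies $\mathrm{RP}=\mathrm{NP}$.*

**Proof.** Put $q=\lceil\lambda\rceil$, $b=(q+3)/\lambda>1$ and $m=\lfloor4b\rfloor+1$. In the zero-sum case these are $q=1$, $b=4$ and $m=17$.

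*The game.* Given Boolean formulas $\varphi_1,\dots,\varphi_m$, let $p_j$ be the cubic form that Lemma 17 associates with $\varphi_j$. Agent 1 chooses $t\in[0,1]^m$ and, for each $j$, a point $x^j$ in the cube on which $p_j$ is defined. Agent 2 chooses $y\in\mathbb R^m$ with $y\ge0$ and $\sum_jy_j\le1$. Let
$$
f(t,x,y)=\sum_{j=1}^mt_j^q\Big(p_j(x^j)-\frac18-by_j\Big).
$$
Lemma 5 gives a game with $J_1=\kappa f$, $J_2=-\lambda\kappa f$ and the required regularity. Here
$$
\kappa=\frac{(\gamma/2)^{q+3}}{m(b+9/8)}
$$
does not depend on the formulas. Set $\epsilon_0=\kappa\lambda/(4+4\lambda)$.

Suppose for now that exactly one formula, $\varphi_{j^*}$, is satisfiable.

*The Minty condition holds.* Let $\theta^*$ be the point $t=0$, $x=0$, $y=y^*=e_{j^*}$. Euler's identity for homogeneous polynomials gives
$$
\frac{\langle F(\theta),\theta-\theta^*\rangle}{\kappa}
=\sum_jt_j^q\Big[\frac q8-(q+3)p_j(x^j)+(q-\lambda)by_j+\lambda by_j^*\Big].
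$$
The term $(q-\lambda)by_j$ is nonnegative. For $j\ne j^*$, we have $(q+3)p_j\le(q+3)/32\le q/8$. For $j=j^*$, we have $(q+3)p_j\le q+3=\lambda b$. So every bracket is nonnegative.

*Every approximate equilibrium puts weight on $j^*$.* Let $\theta=(t,x,y)$ be an $\epsilon_0$-Nash equilibrium. Since $f(t,x,y^*)\le0$, agent 2's deviation to $y^*$ shows that $f(\theta)\le\epsilon_0/(\lambda\kappa)$. Agent 1 can deviate to $t=e_{j^*}$ and a maximizer of $p_{j^*}$. Hence
$$
\frac34-by_{j^*}\le f(\theta)+\frac{\epsilon_0}\kappa\le\frac14,
\qquad\text{so}\qquad y_{j^*}\ge\frac1{2b}.\tag{6}
$$

*Discarding a formula.* Now let the $m$ formulas be arbitrary. Run the assumed algorithm repeatedly on their game, each time for at most its polynomial time bound. Record $y=0$ for a run with no feasible output. Let $\bar y$ be the average of the recorded vectors. Discard a formula whose coordinate of $\bar y$ is smallest. That coordinate is at most $1/m<1/(4b)$.

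If exactly one formula is satisfiable and at least half the runs succeed, then $\bar y_{j^*}\ge1/(4b)$ by (6), and that formula is kept. If none is satisfiable, or at least two are, discarding any one is harmless. In all these cases, a satisfiable formula remains if there was one before. One run suffices for a deterministic algorithm. For a randomized algorithm, Hoeffding's inequality makes the error probability exponentially small in the number of runs.

*Deciding satisfiability.* Given $\varphi$ in $n$ variables, start with the list $(\varphi)$. For each variable in turn, replace every listed formula by its two restrictions. While the list has at least $m$ entries, apply the discarding procedure to $m$ of them. At the end, accept if a remaining constant formula is true.

This uses at most $mn$ discards. An unsatisfiable $\varphi$ is never accepted. A satisfiable one is accepted unless a discard fails. ∎

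The final pruning argument comes from the theory of P-selective and approximable sets (Selman, 1979; Beigel et al., 1995).

**Corollary 12.** *Fix a rational $\mu$. For finite two-agent games with $r_2=\mu r_1$ that satisfy the Minty condition, an $\epsilon$-Nash equilibrium can be found in randomized polynomial time if $\mu\ge0$. If $\mu<0$, this is impossible unless $\mathrm{RP}=\mathrm{NP}$.*

**Proof.** For $\mu>0$, use Theorem 9 with $\Phi=\min(1,\mu)J_1$ and $W=\max(\mu,1/\mu)$. For $\mu=0$, we have $F_2=0$, so fixing any $\theta_2$ leaves a single-agent problem satisfying the Minty condition. For $\mu<0$, use Theorem 11. ∎

## 5. Learning Nash Equilibria with Unknown Pseudo Gradients

We return to arbitrary state and action spaces. The agents can sample trajectories from $\rho$ but do not know the transition kernel. They share their gradient estimates in order to maintain a common ellipsoid.

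**Assumption 3.** The scores exist and satisfy $\|\nabla_{\theta_i}\log\pi_{\theta_i}(a_i\mid s)\|\le B$.

### 5.1 Error of the Pseudo Gradient Estimator

Let $\hat F_i(\theta)$ be the average over $K_1$ independent trajectories of the G(PO)MDP estimator (Baxter and Bartlett, 2001),
$$
-\sum_{l=0}^T\gamma^lr_i(s(l),a(l))\sum_{l'=0}^l\nabla_{\theta_i}\log\pi_{\theta_i}(a_i(l')\mid s(l')).
$$

**Lemma 13.** *Under Assumptions 1 and 3, we have $\|\hat F(\theta)-F(\theta)\|\le\tau$ with probability at least $1-\delta'$, provided that*
$$
\sqrt N\,BU\sum_{l>T}(l+1)\gamma^l\le\frac\tau2,\qquad K_1\ge\frac{8dB^2U^2}{(1-\gamma)^4\tau^2}\log\frac{2d}{\delta'} .
$$

**Proof.** The mean of the estimator is the pseudo gradient of the truncated rewards. The first condition therefore bounds the bias by $\tau/2$. Each coordinate of a single-trajectory estimate is at most $BU/(1-\gamma)^2$ in absolute value. Apply Hoeffding's inequality to each coordinate with deviation $\tau/(2\sqrt d)$. ∎

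### 5.2 Convergence and Necessary Precision

**Theorem 14.** *Fix $N$ and $\gamma$, and put $X=2WU/\epsilon$. There is $C=C(N,\gamma)$ such that the following hold for every $W$-potential game satisfying Assumptions 1–2.*

*(i) With probability at least $1-\delta$, Algorithm 1 finds an $\epsilon$-Nash equilibrium using $\operatorname{poly}(d,\log(XR/\delta))$ pseudo gradient queries, each with error at most $R^{-5}d^{-C\log X}$.*

*(ii) If Assumption 3 also holds, the same guarantee is obtained from*
$$
\operatorname{poly}(R,B,\log(1/\delta))\;d^{\,C\log X}
$$
*sampled transitions, score evaluations, separation calls and arithmetic operations.*

**Proof.** Take $\xi$ from Lemma 6(ii). For fixed $N$ and $\gamma$, we have $\log(1/\xi)=O(\log d\,\log X)$. By (3),
$$
\tau=\frac{\xi^2}{32\,(24d^3)^2LR^3}\ge R^{-5}d^{-O(\log X)} .
$$
The algorithm makes at most $Q=(K+1)(K_0+1)$ queries, which is polynomial in $d$ and $\log(XR/\delta)$. Lemma 8 proves (i).

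For (ii), run the algorithm with failure probability $\delta/2$. Answer each query with fresh trajectories, using Lemma 13 with $\delta'=\delta/(2Q)$. All answers are accurate with probability at least $1-\delta/2$. The horizon can be taken as $T=O(\log(2+BU/\tau))$, and the number of transitions is $QK_1(T+1)$. The stated bound follows after enlarging $C$. ∎

For fixed $\epsilon$, $U$ and $W$, the cost in (ii) is polynomial in $d$, $R$ and $B$, whatever the state space. Theorem 11 excludes a polynomial-time learner of this kind for zero-sum games unless $\mathrm{RP}=\mathrm{NP}$. The next result shows that the exponent $\log X$ in (i) is necessary even for one agent.

**Theorem 15.** *Fix a rational $\gamma\in(0,1)$. Let $d\ge16$, let $k\ge3$ be odd, and put $\epsilon=\frac12(\gamma/2)^k$. Consider a randomized algorithm that accesses the game only through $Q$ pseudo gradient queries with error at most $d^{-(k-1)/4}$.*

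*There is a single-agent game on $[-1,1]^d$ satisfying Assumptions 1–3 with $U=B=1$, and a choice of admissible answers, for which the algorithm finds an $\epsilon$-Nash equilibrium with probability at most $2(Q+1)e^{-\sqrt d/2}$.*

**Proof.** For $\omega\in\{-1,1\}^d$, let $\ell(\theta)=\langle\omega,\theta\rangle/d$. Lemma 5 gives a game with $J=2\epsilon\,\ell^k$. Since $k-1$ is even,
$$
\langle F(\theta),\theta-\omega\rangle=2\epsilon k\,\ell^{k-1}(1-\ell)\ge0,
$$
so $\omega$ is a Minty solution.

We have $\|F\|=2\epsilon k|\ell|^{k-1}/\sqrt d\le|\ell|^{k-1}$. It is therefore admissible to answer $0$ whenever $|\ell(\theta)|\le d^{-1/4}$. Answer all other queries exactly.

Choose $\omega$ uniformly and fix the algorithm's random bits. Consider its queries and output when every answer is $0$. These are at most $Q+1$ points that do not depend on $\omega$. By Hoeffding's inequality, each has $|\ell|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}$.

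If none does, the actual run coincides with this one and its output has $|\ell|\le1/2$. Deviating to $\omega$ then gains at least $2\epsilon(1-2^{-k})>\epsilon$. Averaging over the random bits yields the required $\omega$. ∎

Here $R=\sqrt d$ and $k=\Theta(\log(1/\epsilon))$. Thus, for each small fixed $\epsilon$, polynomially many queries suffice at error $d^{-C\log(1/\epsilon)}$ and fail at error $d^{-c\log(1/\epsilon)}$, where $C,c>0$ depend only on $\gamma$. The lower bound concerns access through pseudo gradients. It is not a bound on every possible use of trajectories.

## 6. Example

Let $N=2$, $\Theta_1=\Theta_2=[-1,1]$ and $\gamma=0.9$. Lemma 5 gives a game with the common total reward
$$
J_1=J_2=\kappa\Big(\frac{\theta_1+\theta_2}2\Big)^3,\qquad\kappa=0.45^3=0.091125 .
$$
Its pseudo gradient is $F(\theta)=-\frac{3\kappa}8(\theta_1+\theta_2)^2(1,1)$. The point $(1,1)$ is a Minty solution, and all the assumptions of Chen and Li (2022) hold with $M_1\le3$.

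On the line $\theta_1+\theta_2=0$ we have $F=0$. At each point of this line, an agent with $\theta_i\le0$ gains at least $\kappa/8>0.011$ by moving to $1$. So gradient domination fails with every constant. The two-loop algorithm of Chen and Li, with exact gradients and all initial values zero, never leaves the origin. A method that stops at any first-order equilibrium may also stop there.

Algorithm 1 has its first center at the origin too, but it samples around it. Off the line, $F$ is a negative multiple of $(1,1)$. A cut in step 5 therefore keeps the side $\theta_1+\theta_2\ge y_1+y_2$, which contains the unique Nash equilibrium $(1,1)$.

## 7. Conclusion

With concave policy parameterization, the Minty condition guarantees a Nash equilibrium but not gradient domination. It suffices for finding an equilibrium efficiently in potential games. It does not suffice in zero-sum games unless $\mathrm{RP}=\mathrm{NP}$.

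Three questions remain. Our algorithm needs communication between agents, and we do not know a fully decentralized version. We do not know whether Theorem 9 holds deterministically. Finally, the constant in Theorem 14 is exponential in $N/(1-\gamma)$, and its optimal growth is open.

## Appendix A. Supplementary Lemmas

**Lemma 16** (Shallow-cut ellipsoid method; Grötschel et al., 1988, Section 3.3). *Let $d\ge2$, and let $\mathcal K\subset\mathbb B(R)$ be a closed convex set of volume greater than $v\in(0,1)$. Call a nonzero rational vector $g$ a valid cut for an ellipsoid $E$ if*
$$
\langle g,p\rangle\le\max_{y\in E^-}\langle g,y\rangle\qquad\text{for all } p\in\mathcal K .
$$
*There is an update rule that, starting from $\mathbb B(R)$ and given valid cuts, produces rational ellipsoids containing $\mathcal K$. The number of valid cuts is at most a computable $K=\operatorname{poly}(d,\log R,\log(1/v))$. The bit lengths of the ellipsoids obey a bound of the same form, and each update takes time polynomial in this bound and the bit length of the cut.*

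**Lemma 17** (Håstad, 2001). *A Boolean formula $\varphi$ can be mapped in polynomial time to an average $p$ of monomials $\pm x_ux_vx_w$, each with three distinct indices, such that $\max_{[-1,1]^n}p\ge7/8$ if $\varphi$ is satisfiable, and $\max_{[-1,1]^n}p\le1/32$ otherwise.*

This is the gap theorem for Max-E3-Lin-2 with satisfied fractions $15/16$ and $33/64$. At a vertex of the cube, $p$ equals twice the satisfied fraction minus one. Since $p$ is multilinear, it attains its maximum at a vertex.

The next two lemmas are classical ingredients of Remez-type inequalities. The ray argument is that of Brudnyi and Ganzburg (1973).

**Lemma 18.** *Let $g$ be smooth on a compact interval $I$, with $|g|\le\xi$ on a closed subset $Z$ of length at least $a|I|>0$. For every $n\ge1$,*
$$
\max_I|g|\le(6/a)^n\xi+|I|^{n+1}\max_I\frac{|g^{(n+1)}|}{(n+1)!}.
$$

**Proof.** Let $t_0=\min Z$. For $1\le j\le n$, let $t_j$ be the least $t$ with $|Z\cap(-\infty,t]|=j|Z|/n$. These points lie in $Z$, and $|t_j-t_l|\ge|j-l|\,a|I|/n$. On $I$, the absolute values of their Lagrange basis polynomials sum to at most
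$$
\sum_{j=0}^n\frac{(n/a)^n}{j!(n-j)!}=\frac{(2n/a)^n}{n!}\le(6/a)^n .
$$
Add the usual interpolation remainder. ∎

**Lemma 19.** *Let $P\subset\mathbb R^d$ be a convex body, let $x\in P$, and let $Z\subset P$ be closed with $\operatorname{vol}Z\ge d\alpha\operatorname{vol}P$. Then $Z$ fills at least a fraction $\alpha$ of some nondegenerate segment in $P$ starting at $x$.*

**Proof.** Let $s(\omega)$ be the length of the ray in $P$ from $x$ in the unit direction $\omega$. If the claim fails, polar coordinates give
$$
\operatorname{vol}Z<\int s(\omega)^{d-1}\,\alpha s(\omega)\,d\omega=d\alpha\operatorname{vol}P,
$$
a contradiction. ∎

## Appendix B. Proofs of Lemma 3 and Lemma 6

For a signed or complex kernel, we use as norm the supremum over states of its total variation. A probability kernel has norm $1$.

**Proof of Lemma 3.** For $u,u'\in\Theta_i$ and $t\in[0,1]$, the density $\pi_{tu+(1-t)u'}-t\pi_u-(1-t)\pi_{u'}$ is nonnegative by concavity and has integral zero. It therefore vanishes almost everywhere, which proves affinity.

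Each $\Theta_i$ contains a ball of radius $1/R$, and two probability kernels differ by at most $2$ in norm. So the linear part of $\theta_i\mapsto\pi_{\theta_i}$ has operator norm at most $R$.

The expected reward at time $l$ is multilinear in the $N(l+1)$ policy kernels used up to that time. It is bounded by $U$ times the product of their norms. On $\Theta$, its first and second derivatives in unit directions are therefore bounded by $UN(l+1)R$ and $UN^2(l+1)^2R^2$.

Since $\sum_l(l+1)^2\gamma^l\le2/(1-\gamma)^3$, the gradient and Hessian of each $J_i$ have norm at most $L/N$. Stacking the $N$ blocks proves the lemma. ∎

**Proof of Lemma 6.** Parameterize the segment as $\theta(t)$, $t\in[0,1]$, and regard $g$ as a function of $t$.

(i) Let $P_\theta$ be the state transition matrix and put $\Delta=\det(I-\gamma P_\theta)$. The entries of $P_\theta$ and of the expected reward vector are polynomials of degree at most $N$ in $\theta$. By Cramer's rule, $\Delta$ and $\Delta J_i$ are polynomials of degree at most $N|\mathcal S|$. Hence $\Delta^2g$ is a polynomial in $t$ of degree at most $n=2N|\mathcal S|$.

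The eigenvalues of $P_\theta$ lie in the unit disk, so $(1-\gamma)^{|\mathcal S|}\le|\Delta|\le2^{|\mathcal S|}$. Apply Lemma 18 to $\Delta^2g$, for which the remainder vanishes. This gives
$$
\max|g|\le\Big(\frac6\alpha\Big)^n\Big(\frac2{1-\gamma}\Big)^{2|\mathcal S|}\xi=\frac\epsilon{NW}.
$$

(ii) We first extend $g$ to complex arguments and then propagate smallness, in the manner of Vessella (1999).

Let $\varrho=(1-\gamma)/(4N)$. For complex $z$ within distance $\varrho$ of $[0,1]$, each kernel $(1-z)\pi_{\theta_j(0)}+z\pi_{\theta_j(1)}$ has norm at most $1+2\varrho$. The contribution of time $l$ to $g$ is a sum of $l+1$ polynomials in $z$. In each, one kernel of agent $i$ is replaced by $\pi_u-\pi_{u'}$, which has norm at most $2$. Also
$$
(1+2\varrho)^{N(l+1)}\le e^{(1-\gamma)(l+1)/2}\le2\gamma^{-l/2}.
$$
So the series converges uniformly. Its sum is holomorphic in the $\varrho$-neighborhood of $[0,1]$, where
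$$
|g|\le4U\sum_l(l+1)\gamma^{l/2}\le H .
$$
Cauchy's estimate gives $|g^{(n+1)}|/(n+1)!\le H\varrho^{-n-1}$ on $[0,1]$.

Let $I\subset[0,1]$ have length at most $\varrho/2$, and let $n\ge1$. By Lemma 18,
$$
|g|\le H(a/24)^n\text{ on a fraction } a \text{ of } I
\ \Longrightarrow\ \max_I|g|\le H(4^{-n}+2^{-n-1})\le H2^{-n}.\tag{7}
$$

Divide $[0,1]$ into $M$ equal cells, each of length at most $\varrho/4$. In some cell, $|g|\le\xi\le H\xi$ on at least a fraction $\alpha$. By (7), $|g|\le H2^{-6^Mn_0}$ on that cell.

Suppose that $|g|\le H2^{-6n}$ on a cell. Since $2^{-6n}\le48^{-n}$, we can apply (7) with $a=1/2$ to its union with a neighboring cell. This gives $|g|\le H2^{-n}$ on the neighbor. Every cell is reached in fewer than $M$ such steps. Hence $|g|\le H2^{-n_0}\le\epsilon/(NW)$ on $[0,1]$. ∎
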